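# Semidefinite Relaxations at the Phase Transition: Equivalence with PCA and Finite-Size Scaling in Gaussian Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) and principal component analysis (PCA) are two standard ways to estimate a vector of signs or phases from a noisy matrix. In $\mathbb Z_2$ and $U(1)$ synchronization with Gaussian noise, both have a phase transition at signal strength $\lambda=1$. At that point the SDP solution has high rank, and its principal eigenvector carries a vanishing fraction of the trace.

We prove that, in these Gaussian models, this eigenvector is nevertheless asymptotically equal to the principal eigenvector of the data. For $\lambda\le 1+O(n^{-1/3})$, the squared sine of the angle between them is at most $n^{-1/15+\varepsilon}$ with high probability. For every fixed $\lambda>1$, the angle stays bounded away from zero.

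As a consequence we obtain the exact finite-size scaling of the SDP estimator. Its critical window has width $n^{-1/3}$, its critical overlap has order $n^{-1/6}$, and the limit law is given by the ground state of the stochastic Airy operator. For Gaussian $\mathbb Z_2$ synchronization, this proves the scaling law for the Binder cumulant that Javanmard, Montanari and Ricci-Tersenghi postulated for sparse graphs.

## 1 Introduction

A statistician who faces an intractable likelihood has two common options. One is to drop the constraints on the unknown vector and compute an eigenvector. The other is to keep a convex version of the constraints and solve a semidefinite program. It is natural to ask when the two give different answers. We study this question for two models.

**$\mathbb Z_2$-synchronization.** The unknown $x_0$ is uniform in $\{+1,-1\}^n$. We observe
$$Y=\lambda\,uu^*+W,\qquad u=x_0/\sqrt n, \tag{1}$$
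where $\lambda\ge0$ and $W$ is an independent real symmetric matrix with density proportional to $\exp(-\beta n\|W\|_F^2/4)$, with $\beta=1$.

**$U(1)$-synchronization.** The entries of $x_0$ are independent and uniform on the unit circle. The observation is again (1), with $W$ complex Hermitian and $\beta=2$. In both models $\mathbb E|W_{ij}|^2=1/n$ for $i\neq j$.

Javanmard, Montanari and Ricci-Tersenghi [JMR16] proposed to estimate $x_0$ by the principal eigenvector of the SDP solution. They predicted its error at fixed $\lambda$ by the cavity method. Montanari and Sen [MS16] proved that the value of the real program has its transition at $\lambda=1$. Sharp error bounds are known for strong signals [GZ21].

The transition itself requires finer information. In [JMR16] it is located numerically, for sparse graphs, through a finite-size scaling hypothesis with an unspecified exponent and scaling function. The analogous question for PCA is answered by the theory of the Baik–Ben Arous–Péché transition [BBP05, BV13, BW22]. The SDP is harder because its solution is defined only implicitly, and one must follow a single eigenvector among many with nearly equal eigenvalues.

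The closest earlier work concerns pure noise. Hastings [Has00] and Aspelmeier and Moore [AM04] predicted that the solution has rank of order $n^{2/5}$. Rigorous results on the rank and the optimal value appear in [BN26, ORS26]. To our knowledge, no earlier result identifies an individual eigenvector of the solution at or below the threshold.

## 2 Illustrations

**PCA.** Let $\mu_1>\dots>\mu_n$ be the eigenvalues of $Y$, with unit eigenvectors $v_1,\dots,v_n$. The estimator is $v_1$.

**SDP.** Let $X_{\rm opt}$ solve
$$\text{maximize }\langle Y,X\rangle\qquad\text{subject to } X\succeq0,\quad X_{ii}=1\ \ \forall i\in[n]. \tag{2}$$
The estimator is a unit principal eigenvector $\varphi$ of $X_{\rm opt}$. Ties are broken measurably in $Y$. In the real case we also consider the overlap after rounding and its Binder cumulant:
$$Q=\frac1n\langle \operatorname{sign}(\varphi),x_0\rangle,\qquad \mathsf{Bind}(n,\lambda)=\frac{\mathbb E\,Q^4}{(\mathbb E\,Q^2)^2}.$$

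Three features of our results stand out.

1. *The threshold separates agreement from disagreement.* At fixed $\lambda$, the angle between $\varphi$ and $v_1$ vanishes if and only if $\lambda\le1$.
2. *The relaxation is far from tight.* For $\lambda\le1$, the vector $\varphi$ carries at most a fraction $n^{-2/5+\varepsilon}$ of the trace of $X_{\rm opt}$.
3. *The two transitions have the same fine structure.* They share the window, the exponents and the limit laws.

Here is a heuristic explanation, which the proofs do not use. The multipliers of the constraints $X_{ii}=1$ act on $Y$ like fresh noise of variance $n^{-2/5}$. The top eigenvector of a Wigner matrix survives noise of variance up to $n^{-1/3}$ [BLZ20]. The ratio of these two scales is $n^{-1/15}$.

## 3 Analytical results

### 3.1 Equivalence of SDP and PCA

**Theorem 1.** *Consider model (1), real or complex.*

*(a) For all $z_0,\varepsilon>0$ there is $c>0$ such that the following holds for large $n$ and all $0\le\lambda\le1+z_0n^{-1/3}$. With probability at least $1-n^{-c}$, the optimizer of (2) is unique, $\|X_{\rm opt}\|\le n^{3/5+\varepsilon}$, and*
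$$1-|\langle\varphi,v_1\rangle|^2\le n^{-1/15+\varepsilon}.$$

*(b) For fixed $\lambda>1$ there is $c>0$ such that $1-|\langle\varphi,v_1\rangle|^2\ge c$ with probability tending to one.*

### 3.2 Finite-size scaling

Let $b$ be a standard Brownian motion. For $z\in\mathbb R$ put
$$F(z)=\sup_{\|f\|_{L^2(\mathbb R_+)}=1}\Big\{zf(0)^2-\int_0^\infty\big(f'(x)^2+xf(x)^2\big)\,dx-\frac2{\sqrt\beta}\int_0^\infty f(x)^2\,db_x\Big\}. \tag{3}$$
The supremum is over real $f$ for which the first integral is finite. The second integral is defined by integration by parts. Thus $-F(z)$ is the ground state energy of the stochastic Airy operator with boundary condition $f'(0)=-zf(0)$. The maximizer $f_z$ is unique up to sign [BV13]. Define $\Omega_z=|f_z(0)|$.

**Theorem 2.** *In model (1), fix $z\in\mathbb R$ and let $\lambda=1+zn^{-1/3}$. Then*
$$n^{1/6}|\langle\varphi,u\rangle|\Rightarrow\Omega_z,$$
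*with convergence of all moments. In the real case, also $n^{1/6}|Q|\Rightarrow\sqrt{2/\pi}\,\Omega_z$ with all moments, and*
$$\lim_{n\to\infty}\mathsf{Bind}(n,1+zn^{-1/3})=\frac{\mathbb E\,\Omega_z^4}{(\mathbb E\,\Omega_z^2)^2}.$$
*Almost surely, $\Omega_z$ is positive and nondecreasing in $z$. It tends to $0$ as $z\to-\infty$ and to $\infty$ as $z\to+\infty$.*

In the notation of [JMR16], the scaling exponent is $\nu=3$. That paper also anticipates Gaussian overlap fluctuations below the threshold. In the Gaussian model they take the following form.

**Theorem 3.** *In the real model (1), with fixed $\lambda<1$, we have $\sqrt n\,|Q|\Rightarrow|Z|$, where $Z$ is centered Gaussian with variance*
$$1-\frac2\pi+\frac{2}{\pi(1-\lambda)^2}.$$

### 3.3 Main steps of the proof

Complete proofs are in the Supplementary Information. They proceed as follows.

- (i) We fix the eigenvalues of $Y$ and take its eigenbasis $U$ to be Haar distributed. Under a priori bounds, we show that $U^*X_{\rm opt}U/n$ is a Lipschitz function of $U$, with constant about $n^{-1/5}$.
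- (ii) Concentration then improves these a priori bounds. A continuity argument, in the spirit of proofs of local semicircle laws [EYY12], establishes them.
- (iii) Exchanging two eigenvectors of $Y$ preserves its law. Comparing the two solutions forces $\varphi$ to be close to $v_1$.
- (iv) A truncated second moment argument, of the kind used in [PWBM18], carries the conclusion to model (1). It also shows that $\varphi-v_1$ has negligible correlation with the signal.

## 4 Final algorithmic considerations

Up to and including the critical window, the SDP estimator can be approximated by a single eigenvector computation. In that range, solving (2) and taking $\varphi$ does not change the limiting overlap laws of Theorems 2 and 3.

Several questions remain open. We do not treat the range $n^{-1/3}\ll\lambda-1\ll1$, and we do not prove that the exponent $1/15$ is optimal. Our proof uses the rotational invariance of the noise, so it does not cover the sparse graphs simulated in [JMR16].

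---

# Supplementary Information

## 5 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We set $\langle A,B\rangle=\operatorname{Tr}(A^*B)$ and $\operatorname{tr}=n^{-1}\operatorname{Tr}$. For a real diagonal matrix $J$, let $|J|_2=(\operatorname{tr}J^2)^{1/2}$. Let $\mathcal B$ be the set of real diagonal $n\times n$ matrices $B$ with $\operatorname{Tr}B=0$ and $\|B\|\le1$.

Fix $\gamma>0$ below a small absolute constant, and put
$$t=n^{-2/5},\qquad \ell=n^\gamma,\qquad\Theta=\ell^{100},\qquad\kappa=\Theta t,\qquad\sigma=\sqrt{\ell t/n}.$$
Note that $\sqrt n=t^{-5/4}$. Throughout, $n$ is large.

In Section 7 the constants $C,c>0$ are absolute. A quantity is *negligible* if it is at most $\ell^Cn^{-c}$. Since $\gamma$ is small, such a quantity is at most $\ell^{-10}$. We write $x\lesssim y$ for $x\le(\log n)^Cy$.

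An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in the parameters under discussion.

## 6 Preliminary facts

Let $U$ be Haar distributed on $SO(n)$ or $SU(n)$, with the Frobenius metric. Write $\mathbb E_{\mathcal G}$ for expectation conditional on an event $\mathcal G$.

**Lemma 6.1.** *If $\mathbb P(\mathcal G)\ge1/2$ and $f:\mathcal G\to\mathbb C$ is $L$-Lipschitz, then*
$$\mathbb P\big(U\in\mathcal G,\ |f-\mathbb E_{\mathcal G}f|\ge Lx/\sqrt n\big)\le Ce^{-cx^2}.$$

*Proof.* For the whole group this is the Gromov–Milman inequality [Mec19, Chapter 5]. In general, extend the real and imaginary parts of $f$ to $L$-Lipschitz functions on the group. The extension satisfies $|\mathbb E_{\mathcal G}f-\mathbb Ef|\le2\,\mathbb E|f-\mathbb Ef|\le CL/\sqrt n$. ∎

Call an event *symmetric* if it is invariant under even permutations of the rows of $U$ and under changing the signs of any two columns.

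Let $\rho_{\rm sc}$ be the semicircle density on $[-2,2]$, and define $\bar\mu_a$ by $\int_{\bar\mu_a}^2\rho_{\rm sc}=a/n$. A spectrum $\mu_1>\dots>\mu_n$ is *regular* if $|\mu_a-\bar\mu_a|\le\ell n^{-2/3}$ for all $a$.

Let $\mu_1(\lambda)$ be the top eigenvalue of $W+\lambda uu^*$. We use the following published results.

- **(F1)** The spectrum of $W$ is regular w.o.p. [EYY12].
- **(F2)** For $n^{-1/3}\le x\le1$, we have $\mathbb P(|\mu_1(0)-2|\ge x^2)\le Ce^{-cnx^3}$ [LR10].
- **(F3)** The process $F_n(z)=n^{2/3}(\mu_1(1+zn^{-1/3})-2)$ converges to $F$ in finite-dimensional distributions [BV13, Theorem 1.5].
- **(F4)** For fixed $\lambda>1$, in probability, $\mu_1\to\lambda+\lambda^{-1}$, $\mu_2\to2$, $\mu_n\to-2$ and $|\langle v_1,u\rangle|^2\to1-\lambda^{-2}$ [BGN11].
- **(F5)** In the real case with $\lambda<1$, consider the measure on $\{\pm1\}^n$ proportional to $\exp(\lambda\langle x,Wx\rangle/2)$. Its covariance matrix has expected operator norm at most $C(\lambda)$ [EG24].

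## 7 Analysis of the SDP for a fixed spectrum

In this section $Y=U\operatorname{diag}(\mu_a)U^*$. The spectrum is deterministic and regular, and $U$ is Haar with columns $v_a$. We write $\tilde A=U^*AU$ and $g_a=\mu_1-\mu_a$. Our goal is the following.

**Proposition 7.1.** *W.o.p., the optimizer of (2) is unique, $\|X_{\rm opt}\|\le\ell n^{3/5}$, and every unit principal eigenvector $\varphi$ satisfies*
$$1-|\langle\varphi,v_1\rangle|^2\le\ell^Cn^{-7/5}\big(g_2^{-2}+n^{4/3}\big).$$

### 7.1 Estimates on the eigenbasis

A *scale* is a number $s=2^j\kappa\le10$ with integer $j\ge0$. Sums over $s$ are over scales.

Let $\Pi_s$ project onto the span of the $v_a$ with $2-\mu_a\le s$. Its rank is $K_s\asymp ns^{3/2}$, and $\Pi_s=I$ at the largest scale. Put $E_s=\Pi_s-\Pi_{s/2}$ for $s>\kappa$, and $E_\kappa=0$. We abbreviate $\Pi=\Pi_\kappa$, $K=K_\kappa$ and $V=(v_1,\dots,v_K)$. Thus $tK\asymp\Theta^{3/2}$.

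Fix scales $s_0\asymp\Theta^{-4}$, $s_1\asymp t^{2/3}$ and $s_2\asymp n^{-1/3}$. Let $G$ be the inverse of $2-Y$ on the range of $\Pi^\perp=I-\Pi$, extended by zero. Put $G_0=G\Pi_{s_0}^\perp$. Regularity and $\int(2-x)^{-1}\rho_{\rm sc}(x)\,dx=1$ give
$$\operatorname{tr}G\le C,\qquad\operatorname{tr}G_0=1+O(\Theta^{-2}).$$

Finally, let $P_0=(Y-\theta)_+$ be the positive part of $Y-\theta$, with $\theta$ chosen so that $\operatorname{Tr}P_0=1$. By regularity, $2-\theta\asymp t$. Hence $\|P_0\|\le Ct$, $\|P_0\|_F\le C\sqrt t$ and $\Pi^\perp P_0=0$.

**Lemma 7.2.** *Let $N_{s,s'}=1+\sqrt n(ss')^{3/4}$. The following conditions define a symmetric event $\mathcal U$, which holds w.o.p.*

- **(R1)** *We have $\max|U_{ia}|\le n^{-1/2}\log n$, and $\|Vx\|_4\le Cn^{-1/4}\|x\|$ for all $x$. Also $\max_i|A_{ii}-\operatorname{tr}A|\lesssim\|A\|_F/n$ when $A$ is $G$, $P_0$, or the projector onto $\lceil1/t\rceil$ consecutive eigenvectors.*
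- **(R2)** *For all $B\in\mathcal B$ and all scales $s,s'$, we have $\|\Pi_sB\Pi_{s'}\|_F\le CN_{s,s'}$.*
- **(R3)** *For all $B,B'\in\mathcal B$ and all scales $s$,*
$$\big\|\Pi\big(BG_0B'-\operatorname{tr}(G_0)\operatorname{tr}(BB')I\big)\Pi_s\big\|_F\le C\|G_0\|N_{\kappa,s}.$$
- **(R4)** *For every Hermitian $K\times K$ matrix $\Delta$ over the base field, there is $B\in\mathcal B$ with $\langle V^*BV,\Delta\rangle\ge c\|\Delta\|_F$.*

Condition (R4) is a centered form of the $\ell_1$ isometry property of [CSV13].

*Proof.* (R1). Each row of $U$ is a normalized Gaussian vector. The first and third claims therefore follow from Gaussian tails and Bernstein's inequality. For a fixed unit $x$, the function $\|Vx\|_4$ is 1-Lipschitz in $U$, with mean at most $Cn^{-1/4}$. Apply Lemma 6.1 on a net of size $e^{CK}$, using $K=o(\sqrt n)$.

(R2) and (R3). Fix $B,B'$, and let $\Phi(U)$ be the matrix in question, written in the eigenbasis. It is $L$-Lipschitz in Frobenius norm, with $L=2$ in (R2) and $L=4\|G_0\|$ in (R3). Let $m$ be the number of entries of its nonzero block. Each entry has variance at most $CL^2/n$. Lemma 6.1 gives
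$$\|\Phi-\mathbb E\Phi\|_F\le CL\big(1+\sqrt{m/n}\big)$$
except with probability $e^{-10n}$. The polytope $\mathcal B$ has at most $n2^n$ vertices, and $\Phi$ is linear in each of $B,B'$. So the bound holds for all $B,B'$ at once.

In (R2), $\mathbb E\Phi=0$. In (R3), $\mathbb E[\tilde B\tilde G_0\tilde B']$ is diagonal, by sign symmetry. The number $\mathbb E[\tilde B_{ab}\tilde B'_{ba}]$ takes one value $q$ for $a\ne b$ and one value $q'$ for $a=b$. Both are $O(1/n)$, and $(n-1)q+q'=\operatorname{tr}(BB')$. Hence each diagonal entry equals $\operatorname{tr}(G_0)\operatorname{tr}(BB')+O(\|G_0\|/n)$, which suffices.

(R4). Let $\|\Delta\|_F=1$ and $\Psi(\Delta)=\max_{B\in\mathcal B}\langle B,V\Delta V^*\rangle$. Put $y_i=(V\Delta V^*)_{ii}-n^{-1}\operatorname{Tr}\Delta$. Taking for $B$ one half of the centered vector of signs of $y$ gives $\Psi\ge\frac12\sum_i|y_i|$.

Each $y_i$ is a traceless quadratic form, of Frobenius norm at least $1/2$, evaluated at a uniform unit vector. The $L^1$ and $L^2$ norms of Gaussian quadratic forms are comparable, so $\mathbb E|y_i|\ge c/n$. Since $\Psi$ is 2-Lipschitz in $U$, we get $\Psi\ge c$ except with probability $Ce^{-cn}$. By (R2), $\Psi$ is $C$-Lipschitz in $\Delta$. A net of size $e^{CK^2}=e^{o(n)}$ completes the proof. ∎

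### 7.2 A path of semidefinite programs

For $\tau\in[0,1]$ set
$$Y_\tau=Y-(1-\tau)P_0,\qquad b_\tau=(1-\tau)\operatorname{diag}(P_0)+\tau\mathbf 1/n.$$
We maximize $\langle Y_\tau,P\rangle$ over $P\succeq0$ with $\operatorname{diag}P=b_\tau$. On $\mathcal U$, we have $|nb_{\tau,i}-1|\lesssim\sqrt t$ for all $i$.

By strong duality, a feasible $P$ is optimal if and only if there are a real number $\zeta$ and a traceless real diagonal $D$ with
$$S:=(2+\zeta)I+D-Y_\tau\succeq0,\qquad SP=0.$$
We call $(P,\zeta,D)$ a *solution*. At $\tau=1$ we have $P=X_{\rm opt}/n$. At $\tau=0$, the triple $(P_0,\theta-2,0)$ is a solution.

Let $w(s)=t+\sqrt t\,s^{3/4}$. A solution is *tame* if
$$\|D\|\le\ell\sqrt t,\qquad\|P\|\le\ell t,\qquad\|\Pi_sD\Pi_s\|\le\ell^2w(s)\ \text{ for all scales }s. \tag{4}$$
Let $\mathcal G_\tau$ be the set of $U\in\mathcal U$ that admit a tame solution. This event is symmetric, and $\mathcal G_0=\mathcal U$.

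For a tame solution, both $|\langle D,P\rangle|$ and $|\langle D,P_0\rangle|$ are $\lesssim\ell t$. The relations $\langle S,P\rangle=0\le\langle S,P_0\rangle$ then give $|\zeta|\lesssim\ell t$.

### 7.3 Elimination of the bulk

Fix $U\in\mathcal G_\tau$ and a tame solution. Note that $\sum_sw(s)/\sqrt s\le C\sqrt t$. Summing (4) over the blocks $E_sDE_{s'}$ and $E_sD\Pi$ gives
$$\|G^{1/2}DG^{1/2}\|\le C\ell^2\Theta^{-1/2},\qquad\|G^{1/2}DV\|\le C\ell^2\sqrt t.$$
So $\Pi^\perp S\Pi^\perp$ has an inverse $R$ on the range of $\Pi^\perp$, and $G/2\preceq R\preceq2G$. Define
$$T=RDV,\qquad H=V-T.$$
Then $V^*H=I$ and $\Pi^\perp SH=0$. The second identity reads
$$(2+\zeta-Y)T=\Pi^\perp DH. \tag{5}$$
Every $x\in\ker S$ satisfies $x=HV^*x$. In particular, $P=HMH^*$ with $M=V^*PV$.

The bounds above give $\|E_sT\|\le C\ell^2\sqrt{t/s}$ and $\|H\|\le2$. Therefore
$$\|E_sDH\|\le2\ell^2w(s)+\sum_{s'>s}\ell^2w(s')\cdot C\ell^2\sqrt{t/s'}\le C\ell^4w(s).$$
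Substituting in (5) improves the estimate on $T$:
$$\|E_sT\|\le\alpha_s:=C\ell^4\big(t/s+\sqrt t\,s^{-1/4}\big),\qquad\|\Pi_s^\perp T\|\le C\alpha_s,\qquad\|T\|\le\sum_s\alpha_s\le C\ell^4/\Theta. \tag{6}$$

**Lemma 7.3.** *Let $B\in\mathcal B$ and $\hat B=B+2\operatorname{tr}(BD)I$. Then*

*(a) $\|H^*\hat BH-V^*BV\|_F\le1/\ell$;*

*(b) $\|G^{1/2}BHA\|_F\le2$ for every $K\times n$ matrix $A$ with $\|A\|_F\le1$ and $\|A\|^2\le\ell t$.*

*Proof.* Put $\psi(s)=\sqrt t\,s^{-1/4}+\sqrt s$, so that $\alpha_ss^{3/4}=C\ell^4\sqrt t\,\psi(s)$.

(a) With $A_0=V^*BT-\operatorname{tr}(BD)I$, the matrix to be bounded is
$$-A_0-A_0^*+T^*BT+2\operatorname{tr}(BD)\,T^*T.$$
The last term has Frobenius norm at most $2\ell\sqrt{tK}\,\|T\|^2\le C\ell^9\Theta^{-5/4}$.

Consider $A_0$. By (R2), the scales up to $s_0$ contribute
$$\sum_{s\le s_0}\|V^*BE_sT\|_F\le C\sum_{s\le s_0}\alpha_sN_{\kappa,s}\le C\ell^4\Big(\Theta^{-1}+\Theta^{3/4}\sum_{s\le s_0}\psi(s)\Big)\le C\ell^4/\Theta.$$
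For the other scales, (5) gives
$$\Pi_{s_0}^\perp T=G_0D\Pi_{s_1}H-G_0D\Pi_{s_1}^\perp T-\zeta G_0T.$$
The last two matrices have rank at most $K$ and operator norm at most $\ell^Ct^{5/6}$. Their Frobenius norms are therefore negligible. By (R3) and $N_{\kappa,s_1}\le C\Theta^{3/4}$, the matrix $V^*BG_0D\Pi_{s_1}H$ is within $\ell^C\sqrt t$ of $\operatorname{tr}(G_0)\operatorname{tr}(BD)I$ in Frobenius norm. Replacing $\operatorname{tr}G_0$ by $1$ costs at most $C\Theta^{-2}\ell\sqrt{tK}$. Hence $\|A_0\|_F\le C\ell^{-10}$.

For $T^*BT$, expand both factors $T$ over scales. The part with both scales above $s_1$ has Frobenius norm at most $C\sqrt K\alpha_{s_1}^2$, which is negligible. By (R2), the rest is at most
$$C\sum_{s\le s_1}\sum_{s'}\alpha_s\alpha_{s'}N_{s,s'}\le C\ell^8\Big(\Theta^{-2}+t^{-1/4}\sum_{s\le s_1}\psi(s)\Big)\le C\ell^8\Theta^{-1/4}.$$

(b) Write $H=V-T$. By (R3) and $\|AA^*\|_F\le\sqrt{\ell t}$, we have $\|G_0^{1/2}BVA\|_F^2\le1+o(1)$. By (R2),
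$$\sum_{s\le s_0}\|G^{1/2}E_sBVA\|_F^2\le C\ell t\sum_{s\le s_0}N_{\kappa,s}^2/s\le C\ell\big(\Theta^{-1}+\Theta^{3/2}\sqrt{s_0}\big)=o(1).$$
For the term with $T$, we use either $\|A\|_F\le1$ or (R2). This gives
$$\|G^{1/2}E_{s'}BE_sTA\|_F\le C\sqrt\ell\,\frac{\alpha_s}{\sqrt{s'}}\Big(\sqrt t+\min\{1,(ss'/t)^{3/4}\}\Big).$$
Against the summand $t/s$ of $\alpha_s$, bound the minimum by $(ss'/t)^{1/2}$. Against the other summand, bound it by $(ss'/t)^{1/4}$. The right side is then at most $C\ell^5\Theta^{-1/4}$. The sum over the $O(\log^2n)$ pairs of scales is $o(1)$. ∎

### 7.4 Stability of the solution

Keep the tame solution above. Let $P',S'\succeq0$ satisfy $\operatorname{Tr}P'=1$ and $S'P'=0$. Put $\delta P=P'-P$, $\delta S=S'-S$ and
$$\Gamma=-\langle\delta S,\delta P\rangle=\langle S,P'\rangle+\langle S',P\rangle\ge0.$$
Call the pair $(P',S')$ *moderate* if
$$\|S'\|\le5,\qquad\|P'\|\le\ell t,\qquad\max_{B\in\mathcal B}\|G^{1/2}BP'^{1/2}\|_F\le3.$$
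By Lemma 7.3(b), a tame solution for the same $U$ and any $\tau$ is moderate, with $2$ in place of $3$.

**Lemma 7.4.** *For a moderate pair,*
$$\|\delta S\,X^{1/2}\|_F\le\sqrt{5\Gamma}\quad\text{for }X\in\{P,P'\}, \tag{7}$$
$$\|\delta P\|_F+\ell\|\Pi^\perp\delta P\|_F\le C\big(\sqrt\Gamma+\|\operatorname{diag}\delta P\|_1\big). \tag{8}$$
*For an arbitrary pair, (7) holds with $X=P'$, and (8) holds with $n$ in place of $C$.*

*Proof.* We have $\|\delta S\,P'^{1/2}\|_F^2=\langle S^2,P'\rangle\le\|S\|\Gamma$, and $\|S\|\le5$. The case $X=P$ is symmetric. This proves (7).

Write $P'^{1/2}=HA+Z$ with $A=V^*P'^{1/2}$, so that $\Pi Z=0$. Since $Z^*SH=0$, we have $\operatorname{Tr}(Z^*SZ)\le\Gamma$. Hence $Z=G^{1/2}Z_0$ with $\|Z_0\|_F^2\le2\Gamma$. With $\Delta=AA^*-M$,
$$\delta P=H\Delta H^*+\mathcal E,\qquad\mathcal E=P'^{1/2}Z^*+ZA^*H^*.$$
For a moderate pair, $\|\mathcal E\|_F\le C\sqrt{\ell\Gamma/\Theta}$.

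Choose $B$ for $\Delta$ as in (R4). Lemma 7.3(a) gives $\langle\hat B,H\Delta H^*\rangle\ge\frac c2\|\Delta\|_F$. Lemma 7.3(b), moderation and $|\operatorname{tr}(BD)|\,\|G\|^{1/2}\le1$ give
$$|\langle\hat B,\mathcal E\rangle|\le\sqrt{2\Gamma}\,\big(\|G^{1/2}\hat BP'^{1/2}\|_F+\|G^{1/2}\hat BHA\|_F\big)\le C\sqrt\Gamma.$$
Since $\operatorname{Tr}\delta P=0$, we also have $|\langle\hat B,\delta P\rangle|\le\|\operatorname{diag}\delta P\|_1$. Together these bound $\|\Delta\|_F$ by the right side of (8). Now (8) follows from $\Pi^\perp H=-T$ and $\ell\|T\|\le1$.

For an arbitrary pair, replace both estimates on $\mathcal E$ by the trivial bound $C\sqrt{\Gamma/\kappa}$. ∎

**Changing the data.** Suppose $(P',S')$ comes from a solution $(P',\zeta',D')$ for the data $Y_\tau+\delta Y$ and $b_\tau+\delta b$. Assume the entries of $b_\tau+\delta b$ sum to one and are at least $1/(2n)$. Put
$$J=(\zeta'-\zeta)I+D'-D,\qquad\epsilon=\|\delta Y\|_F+\sqrt n\|\delta b\|.$$
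Then $\delta S=J-\delta Y$ and $|D'-D|_2\le|J|_2$. Since $\|JP'^{1/2}\|_F^2=\sum_iJ_{ii}^2P'_{ii}\ge|J|_2^2/2$, inequality (7) gives
$$|J|_2\le C\big(\sqrt\Gamma+\|P'\|^{1/2}\|\delta Y\|_F\big). \tag{9}$$
Also $\Gamma=\langle\delta Y-J,\delta P\rangle\le\epsilon(\|\delta P\|_F+|J|_2)$. Combining this with (8) and (9),
$$\|\delta P\|_F+|J|_2\le\begin{cases}C\epsilon&\text{for a moderate pair,}\\ Cn^2\epsilon&\text{always.}\end{cases} \tag{10}$$
Taking $\epsilon=0$ shows that the solution is unique on $\mathcal G_\tau$. Comparing with the solution at $\tau=0$ shows that
$$\|P\|_F+|\zeta|+|D|_2\lesssim\sqrt t\quad\text{on }\mathcal G_\tau. \tag{11}$$

**Changing the eigenbasis.** Let $U,U^\circ\in\mathcal G_\tau$. A superscript $\circ$ marks the objects attached to $U^\circ$. We now put $J=(\zeta^\circ-\zeta)I+D^\circ-D$ and $\tilde P^\circ=U^{\circ*}P^\circ U^\circ$.

**Lemma 7.5.** *We have $\|\tilde P^\circ-\tilde P\|_F+|J|_2\lesssim\sqrt{\ell t}\,\|U^\circ-U\|_F$.*

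The constant involves $\sqrt\ell$ rather than $\ell$. This gain will let us improve (4).

*Proof.* Let $O=U^\circ U^*$ and $h=\|O-I\|_F$. If $h\ge1$, use (11). Otherwise take $P'=O^*P^\circ O$ and $S'=O^*S^\circ O$, so that $\|\delta P\|_F=\|\tilde P^\circ-\tilde P\|_F$. This pair is moderate, because
$$\|G^{1/2}BP'^{1/2}\|_F=\|(G^\circ)^{1/2}OBO^*(P^\circ)^{1/2}\|_F\le2+2h\sqrt{\ell t/\kappa}.$$
Moreover,
$$\delta S=O^*JO+N,\qquad N=O^*DO-D,\qquad\|N\|_F\le2h\ell\sqrt t. \tag{12}$$
The constraints give $\operatorname{diag}(P^\circ-P)=(1-\tau)\operatorname{diag}(OP_0O^*-P_0)$. By (11),
$$\|\operatorname{diag}\delta P\|_1\le\|O^*P^\circ O-P^\circ\|_*+\|OP_0O^*-P_0\|_*\le 2h\big(\|P^\circ\|_F+\|P_0\|_F\big)\lesssim h\sqrt t.$$
Set $\Xi=\sqrt\Gamma+h\sqrt{\ell t}$. Lemma 7.4 and (12) give
$$|J|_2+\|JOP^{1/2}\|_F+\|\delta P\|_F+\ell\|\Pi^\perp\delta P\|_F\lesssim\Xi. \tag{13}$$

It remains to bound $\Gamma$. Writing $[X]=OXO^*-X$, we have
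$$\Gamma=-\langle D,[\delta P]\rangle+\langle J,[P]\rangle-(1-\tau)\langle J,[P_0]\rangle.$$
For Hermitian $X,Z$, the identity $[X]=OX(O^*-I)+(O-I)X$ implies
$$|\langle Z,[X]\rangle|\le h\big(\|ZX\|_F+\|ZOX\|_F\big).$$
The matrices $P$, $P_0$ and $OP_0O^*$ have operator norm at most $\ell t$ and diagonal entries at most $2/n$. By (13), the two terms containing $J$ are therefore $\lesssim h\sqrt{\ell t}\,\Xi$.

For the first term, Hölder's inequality, (R1) and (11) give
$$\|DV\|+\|DV^\circ\|\le C(\operatorname{tr}D^4)^{1/4}\le C(\|D\|\,|D|_2)^{1/2}\lesssim\sqrt{\ell t}.$$
Split $\delta P=\Pi\delta P+\Pi^\perp\delta P$, and use $OV=V^\circ$ and (13). This gives $\|D\delta P\|_F+\|DO\delta P\|_F\lesssim\sqrt{\ell t}\,\Xi$.

Thus $\Gamma\lesssim h\sqrt{\ell t}\,\Xi$. It follows that $\Xi\lesssim h\sqrt{\ell t}$, and (13) concludes. ∎

**Exchanging two eigenvectors.** Let $U^{ab}$ be obtained from $U$ by replacing $(v_a,v_b)$ with $(v_b,-v_a)$. It is again Haar distributed.

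Suppose $U$ and $U^\circ=U^{ab}$ both lie in $\mathcal G_\tau$. The unrotated pair $(P^\circ,S^\circ)$ is moderate, since $\|(G^\circ)^{1/2}-G^{1/2}\|_F\le2\kappa^{-1/2}$. By (R1), the data change by $\epsilon\lesssim|\mu_a-\mu_b|$. So (10) gives
$$\|P^\circ-P\|_F+|J|_2\lesssim|\mu_a-\mu_b|. \tag{14}$$

### 7.5 The solution is tame

**Lemma 7.6.** *The event $\mathcal G_1$ holds w.o.p.*

*Proof.* Suppose $\mathbb P(\mathcal G_\tau)\ge0.9$. We claim that, w.o.p., if $U\in\mathcal G_\tau$ then (4) holds with all right sides halved. By the second line of (10), such a $U$ lies in $\mathcal G_{\tau+n^{-5}}$. Since $\mathcal G_0=\mathcal U$, the lemma then follows in $n^5$ steps.

To prove the claim, we apply Lemmas 6.1 and 7.5 on $\mathcal G=\mathcal G_\tau$.

*The entries of $D$.* Each $D_{ii}$ has Lipschitz constant $\lesssim\sqrt{n\ell t}$. Its conditional mean is zero, by row symmetry and $\operatorname{Tr}D=0$. Hence $\|D\|\lesssim\sqrt{\ell t}$.

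*The means.* By sign symmetry, $\bar P=\mathbb E_{\mathcal G}\tilde P$ and $\bar D=\mathbb E_{\mathcal G}\tilde D$ are diagonal. By Lemma 7.5 and (R1), $\tilde P_{aa}$ and $\tilde D_{aa}$ have Lipschitz constants $\lesssim\ell\sqrt t$. So w.o.p. on $\mathcal G$ they lie within $t$ of their means. For given $a,b$, choose $U$ such that both $U$ and $U^{ab}$ lie in $\mathcal G$ and have this property. Then (14) and (R1) give
$$|\bar P_{aa}-\bar P_{bb}|+|\bar D_{aa}-\bar D_{bb}|\lesssim|\mu_a-\mu_b|+t.$$
Average over $b$ in a block of $\lceil1/t\rceil$ consecutive indices containing $a$. In such a block, $|\mu_a-\mu_b|\le Ct$. The block average of $\tilde P_{bb}$ is at most $t$, because $\operatorname{Tr}P=1$. By (R1) and (11), the block average of $\tilde D_{bb}$ has modulus $\lesssim\sqrt t\,|D|_2\lesssim t$. Therefore $\|\bar P\|+\|\bar D\|\lesssim t$.

*The norm of $P$.* Apply Lemma 6.1 to $x^*Mx$, for $x$ in a net of the unit sphere of size $e^{CK}$. This gives $\|M-\mathbb E_{\mathcal G}M\|\lesssim\sigma\sqrt K\le t$. Hence $\|P\|\le4\|M\|\lesssim t$.

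*The blocks of $D$.* Fix a unit vector $x$ supported on the first $K_s$ coordinates. Put $y=Ux$, $\varrho=n^{-1/2}\log n$, and
$$f_x=\sum_iD_{ii}\min\{|y_i|^2,4\varrho^2\},\qquad e_x^2=\sum_i(|y_i|-\varrho)_+^2.$$
Then $|x^*\tilde Dx-f_x|\le4\|D\|e_x^2$. The function $f_x$ has Lipschitz constant $\lesssim\ell\sqrt t$ on $\mathcal G$. The function $e_x$ is 1-Lipschitz, and $\mathbb Ee_x^2\le1/n$. In particular, $|\mathbb E_{\mathcal G}f_x|\lesssim t$. Lemma 6.1, on a net of size $e^{CK_s}$, now gives
$$\|\Pi_sD\Pi_s\|\lesssim t+\ell\sqrt{tK_s/n}\lesssim\ell\,w(s).$$

Each of the three bounds improves on (4) by a positive power of $\ell$. This proves the claim. ∎

### 7.6 The principal eigenvector

From now on, $\tau=1$ and $\mathcal G=\mathcal G_1$. Put $p_a=\mathbb E_{\mathcal G}\tilde P_{aa}$ and $\bar\xi=\mathbb E_{\mathcal G}\|P\|$. By Lemmas 6.1 and 7.5, w.o.p.,
$$\max_{a,b}|\tilde P_{ab}-p_a\mathbf 1_{a=b}|+\big|\,\|P\|-\bar\xi\,\big|\lesssim\sigma. \tag{15}$$

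**Lemma 7.7.** *W.o.p., $\max_{i,a}|H_{ia}|\le\ell/\sqrt n$.*

*Proof.* For $m\ge1$, let $\mathcal G^{(m)}$ be the subset of $\mathcal G$ on which $\max|H_{ia}|\le m/\sqrt n$. This event is symmetric, so $H_{ia}$ has conditional mean zero on it.

Take $U,U^\circ\in\mathcal G^{(m)}$. Use the notation of (12), which is valid for every $h$, and put $H'=O^*H^\circ$. Then $V^*H'=I$ and $\Pi^\perp S'H'=0$. Hence $H'-H=-R\,\delta S\,H'$, that is,
$$H^\circ-H=(I-O^*)H^\circ-R\,(O^*JH^\circ+NH').$$
By (R1), $\|Re_i\|^2\le\|R\|R_{ii}\le C/\kappa$. Also $\|JH^\circ e_a\|\le m|J|_2$. By Lemma 7.5, $H_{ia}$ therefore has Lipschitz constant $\lesssim1+m\ell\Theta^{-1/2}$ on $\mathcal G^{(m)}$.

So if $\mathcal G^{(m)}$ holds w.o.p., then so does $\mathcal G^{(m')}$ with $m'=\max\{\ell,m/\ell\}$. Start from $m=2\sqrt n$ and iterate $O(1/\gamma)$ times. ∎

The next lemma shows that the solution responds to small differences between eigenvalues.

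**Lemma 7.8.** *There is an absolute constant $C_0$ such that, for all $a\ge2$,*
$$p_1-p_a\ge\ell^{-C_0}\min\{g_a,t\}-\ell\sigma.$$

*Proof.* Choose $U$ such that both $U$ and $U^\circ=U^{1a}$ lie in $\mathcal G^{(\ell)}$ and satisfy (15). Compare $(P,S)$ with $(P^\circ,S^\circ)$. Here $\delta b=0$ and $\delta Y=g_a(v_av_a^*-v_1v_1^*)$. By (15),
$$0\le\Gamma=\langle\delta Y,\delta P\rangle\le2g_a(p_1-p_a+\ell\sigma). \tag{16}$$
Thus $p_1\ge p_a-\ell\sigma$ for every $a$. Since $\operatorname{Tr}M\ge\|H\|^{-2}=1-o(1)$, we get $p_1\ge1/(2K)$.

If $p_a<1/(4K)$, the claim follows. This covers all $a>K$, for which (6) gives $p_a\le C\ell^9\Theta^{-2}t$.

Suppose instead that $a\le K$ and $p_a\ge1/(4K)$. By (15),
$$x:=Pv_a/p_a=H(e_a+y),\qquad\|y\|\lesssim\sigma K^{3/2}\le\ell^Cn^{-1/10}.$$
Lemma 7.7 gives
$$\|Hy\|_4^2\le\|Hy\|_\infty\|Hy\|\le2\ell\sqrt{K/n}\,\|y\|^2\le\ell^Cn^{-1/2}.$$
Hence $\|x\|_4\le\ell^Cn^{-1/4}$ and $\|x-v_a\|=o(1)$. The same two bounds hold for $x^\circ=P^\circ v_a/p_1$.

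Since $Sx=S^\circ x^\circ=0$, we have $\langle x^\circ,(J-\delta Y)x\rangle=0$. Therefore, using (9),
$$\frac{g_a}2\le|\langle x^\circ,Jx\rangle|\le\sqrt n\,|J|_2\|x\|_4\|x^\circ\|_4\le\ell^C\big(\sqrt\Gamma+\sqrt t\,g_a\big).$$
So $\Gamma\ge\ell^{-C}g_a^2$, and (16) gives the claim. ∎

*Proof of Proposition 7.1.* Uniqueness and the norm bound follow from Lemma 7.6 and (10).

Let $K_*=K_{s_2}\asymp\sqrt n$. By (6), every $x$ in the range of $P$ satisfies
$$\|\Pi_{s_2}^\perp x\|\le\iota\|x\|,\qquad\iota=C\ell^4n^{-1/15}. \tag{17}$$
Restrict $\mathcal G$ to the symmetric event $|\,\|P\|-\bar\xi\,|\le\ell\sigma$, and put $\eta=\ell^{C_0+2}\sigma$. For a deterministic $y\ge\bar\xi+\eta$, define
$$\mathsf R=(y-\tilde P)^{-1},\qquad r_a=\|\mathsf Re_a\|,\qquad\bar r_a=\exp\mathbb E_{\mathcal G}\log r_a.$$

*Step 1: the choice of $y$.* We have $\|\mathsf R\|\le2/\eta$. By the resolvent identity, $\log r_a$ is $(2/\eta)$-Lipschitz as a function of $\tilde P$. Hence, w.o.p.,
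$$\bar r_a/2\le r_a\le2\bar r_a\quad\text{for all }a. \tag{18}$$
Since $U^*\varphi$ is an eigenvector of $\mathsf R$,
$$|\langle\varphi,v_a\rangle|\le(y-\|P\|)\,r_a. \tag{19}$$
At $y=\bar\xi+\eta$, (17)–(19) give $\sum_{a\le K_*}\bar r_a^2\ge1/(32\eta^2)$. This sum is continuous in $y$ and vanishes at infinity. We may therefore fix $y\ge\bar\xi+\eta$ such that
$$\sum_{a\le K_*}\bar r_a^2=\frac1{32\eta^2}. \tag{20}$$

*Step 2: the resolvent is nearly diagonal.* The event (18) is symmetric. On it, $\mathsf R_{ab}$ is $4\bar r_a\bar r_b$-Lipschitz in $\tilde P$, and has mean zero for $a\ne b$. So w.o.p. $|\mathsf R_{ab}|\lesssim\sigma\bar r_a\bar r_b$ for all $a\ne b$.

For $a\le K_*$, let $x_a=\mathsf Re_a/r_a$. By (20), its coordinates $b\le K_*$ with $b\ne a$ have total norm $\lesssim\sigma/\eta$. Its coordinates beyond $K_*$ have total norm at most $\iota$. This follows from (17) and the identity $y\mathsf Re_a=e_a+\tilde P\mathsf Re_a$. Its $a$-th coordinate is positive. Hence
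$$\|x_a-e_a\|\lesssim\ell^{-C_0-2}.$$

*Step 3: the exchange.* Let $2\le a\le K_*$, $U^\circ=U^{1a}$ and $\Delta=U^*(P^\circ-P)U$. W.o.p., $U^\circ$ also lies in $\mathcal G$ and satisfies (15). By (4), (14), (15) and Lemma 7.8,
$$\|\Delta\|\le\ell\min\{g_a,t\},\qquad\Delta_{aa}\ge\ell^{-C_0}\min\{g_a,t\}-2\ell\sigma.$$
Also $x_a^*\tilde Px_a=y-\mathsf R_{aa}/r_a^2\ge y-1/r_a$. Using $Ux_a$ as a test vector for $P^\circ$, we obtain
$$\bar\xi+\ell\sigma\ge\|P^\circ\|\ge y-\frac1{r_a}+\Delta_{aa}-2\|x_a-e_a\|\,\|\Delta\|.$$
Since $y-\bar\xi\ge3\ell\sigma$, this gives $r_a\le2\ell^{C_0}/\min\{g_a,t\}$.

Regularity gives $g_a\ge c(a/n)^{2/3}$ for $a\ge C\ell^{3/2}$. Moreover $K_*/t^2\le n^{4/3}$. Thus
$$\Sigma:=\sum_{2\le a\le K_*}r_a^2\le\ell^C\big(g_2^{-2}+n^{4/3}\big).$$

*Step 4: conclusion.* We claim that $1-|\langle\varphi,v_1\rangle|^2\le256\eta^2\Sigma+\iota^2$. This is trivial if $256\eta^2\Sigma\ge1$.

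Otherwise, (18) and (20) force $r_1\ge1/(16\eta)$. Then $y-\|P\|=1/\|\mathsf R\|\le16\eta$, and the claim follows from (17) and (19).

Since $\eta^2\le\ell^Cn^{-7/5}$ and $\iota^2\le\ell^Cn^{-2/15}$, the proposition follows. ∎

## 8 Analytical results for $\mathbb Z_2$ and $U(1)$ synchronization

Write $\mathbb P_\lambda$ for the law of model (1). Under $\mathbb P_0$, the eigenbasis may be taken Haar and independent of the spectrum. This fails for $\lambda>0$, so we compare the two laws.

### 8.1 Tails of the top eigenvalue

**Lemma 8.1.** *There are absolute constants $C_1\ge1$ and $C,c>0$ such that, for $n^{-1/3}\le x\le1$,*
$$\mathbb P\big(x^2/4<\mu_1(1+x)-2\le C_1x^2\big)\ge1-Ce^{-cnx^3}.$$

*Proof.* We may assume that $nx^3$ is large. Tridiagonalize $Y$ starting from $u$, as in [BV13, (1.5)]. The result $\mathsf Y$ has diagonal entries $(1+x)\mathbf 1_{j=1}+a_j$ and off-diagonal entries $1+b_j=\chi_{\beta(n-j)}/\sqrt{\beta n}$.

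The variables $a_j,b_j$ are independent. They are sub-Gaussian about their means, with variance proxy $2/n$. Also $\mathbb Ea_j=0$ and $|\mathbb Eb_j|\le(j+1)/n$. For a real vector $f$, put $f_{n+1}=0$ and $(\nabla f)_j=f_{j+1}-f_j$. Then
$$\langle f,\mathsf Yf\rangle=2\|f\|^2-\|\nabla f\|^2+xf_1^2+\sum_ja_jf_j^2+2\sum_jb_jf_jf_{j+1}. \tag{21}$$

For the lower bound, take the unit vector with $f_j\propto(1+x)^{-j}$. The mean of (21) is at least $2+x^2/(1+x)-C/(nx)\ge2+x^2/3$. Its variance proxy is at most $Cx/n$. This gives the stated probability.

For the upper bound, let $m=\lceil1/x\rceil$. Use the maximal inequality and (F2). Except with probability $Ce^{-cnx^3}$, all partial sums of $(a_j)$ and $(b_j)$ up to index $m$ are at most $Cx$ in modulus, and $\mu_1(0)\le2+x^2$.

Given a unit $f$, let $\vartheta_j=\frac\pi2\min\{1,(j-1)/m\}$. Put $f^{(1)}_j=f_j\cos\vartheta_j$ and $f^{(2)}_j=f_j\sin\vartheta_j$. Then
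$$\langle f,\mathsf Yf\rangle\le\langle f^{(1)},\mathsf Yf^{(1)}\rangle+\langle f^{(2)},\mathsf Yf^{(2)}\rangle+Cx^2.$$
Since $f^{(2)}_1=0$, the second term is at most $(2+x^2)\|f^{(2)}\|^2$. For $f^{(1)}$, summation by parts bounds the last three terms of (21) by $Cx\|f^{(1)}\|\,\|\nabla f^{(1)}\|$. So the first term is at most $(2+Cx^2)\|f^{(1)}\|^2$. ∎

### 8.2 From pure noise to the planted model

**Lemma 8.2.** *Fix $z_0>0$.*

*(a) Suppose an event determined by $Y$ holds w.o.p. under $\mathbb P_0$. Then it holds w.o.p. under $\mathbb P_\lambda$, uniformly in $0\le\lambda\le1+z_0n^{-1/3}$.*

*(b) Let $|\lambda-1|\le z_0n^{-1/3}$, and let $u'$ be a conditionally independent copy of $u$ given $Y$. For each $p\ge1$, we have $\mathbb E_\lambda|\langle u,u'\rangle|^p=O((\log n/n)^{p/3})$.*

*Proof.* The likelihood ratio is $L=\mathbb E_uL_u$, where $L_u=\exp(\beta n\lambda\langle u,Yu\rangle/2-\beta n\lambda^2/4)$. Take $x=k(\log n/n)^{1/3}$ with $k$ a large constant, and let $\mathcal A=\{\mu_1\le2+C_1x^2\}$. By Lemma 8.1 and monotonicity in $\lambda$, we have $\mathbb P_\lambda(\mathcal A^c)\le Cn^{-ck^3}$.

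For fixed $u,u'$, put $\rho=|\langle u,u'\rangle|$. A Gaussian shift gives
$$\mathbb E_0[L_uL_{u'}\mathbf 1_{\mathcal A}]=e^{\beta n\lambda^2\rho^2/2}\,\mathbb P\big(W+\lambda uu^*+\lambda u'u'^*\in\mathcal A\big).$$
The matrix $uu^*+u'u'^*$ is positive semidefinite, with top eigenvalue $1+\rho$.

For independent draws from the prior, $\mathbb P(\rho\ge r)\le Cne^{-\beta nr^2/2}$. In the real case this is Hoeffding's inequality. In the complex case, use $\mathbb Ee^{a\cos\vartheta}\le e^{a^2/4}$ for uniform $\vartheta$, and a union bound over $n$ equally spaced directions.

So for $r\in\{0,1/n,\dots,1\}$, the pairs with $r\le\rho<r+1/n$ contribute to $\mathbb E_0[L^2\mathbf 1_{\mathcal A}]$ at most
$$Cn\,e^{\beta n(\lambda^2-1)r^2/2}\,\mathbb P\big(\mu_1(\lambda(1+r))\le2+C_1x^2\big). \tag{22}$$
For $\lambda\le1$ this is at most $Cn$.

Now let $|\lambda-1|\le z_0n^{-1/3}$, and let $r_0$ be the first grid point above $4\sqrt{C_1}\,x$. If $r<r_0$, the exponent in (22) is $O((\log n)^{2/3})$, so (22) is at most $n^2$. If $r\ge r_0$, then $\lambda(1+r)\ge1+r/2$. Lemma 8.1 bounds (22) by
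$$Cn\exp(Cz_0n^{2/3}r^2-cnr^3)\le Cn^{1-c'k^3}.$$

In all cases $\mathbb E_0[L^2\mathbf 1_{\mathcal A}]\le n^4$. For any event $\mathcal F$ determined by $Y$, Cauchy–Schwarz gives
$$\mathbb P_\lambda(\mathcal F)\le Cn^{-ck^3}+n^2\,\mathbb P_0(\mathcal F)^{1/2}.$$
Since $k$ is arbitrary, this proves (a).

For (b), let $\pi(Y)$ be the posterior probability that $\rho\ge r_0$. Summing (22) over $r\ge r_0$ gives
$$\mathbb E_\lambda[\pi\mathbf 1_{\mathcal A}]\le\mathbb E_0[L^2\pi\mathbf 1_{\mathcal A}]^{1/2}\le Cn^{1-c'k^3/2}.$$
Choose $k$ large in terms of $p$. ∎

**Lemma 8.3.** *For $0\le\lambda\le1+z_0n^{-1/3}$, we have $\mathbb P_\lambda(\mu_1-\mu_2\le\ell^{-2}n^{-2/3})\le C/\ell$.*

*Proof.* By (F1) and Lemma 8.2, we may assume that $\mu_2,\dots,\mu_n$ satisfy the regularity bounds. Given these eigenvalues, the density of $\mu_1$ at $x>\mu_2$ is proportional to
$$e^{-\beta nx^2/4}\prod_{a\ge2}(x-\mu_a)^\beta\cdot\bar L(x).$$
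Here $\bar L$ is the average of $L$ over a Haar eigenbasis, which is nondecreasing in $x$.

For $x\le\mu_2+n^{-2/3}$, comparison with the semicircle integral gives
$$\sum_{a\ge2}\frac1{x-\mu_a}\ge\sum_{a\ge2}\frac1{2+3\ell n^{-2/3}-\bar\mu_a}\ge n-C\sqrt\ell\,n^{2/3}.$$
The logarithmic derivative of the density is therefore at least $-\ell n^{2/3}$ there. Between any two points of $(\mu_2,\mu_2+\ell^{-1}n^{-2/3}]$, the density thus decreases by at most a factor $e$. The claim follows. ∎

### 8.3 Proof of Theorem 1

(a) By (F1), the conclusion of Proposition 7.1 holds w.o.p. under $\mathbb P_0$. It is an event determined by $Y$, so Lemma 8.2 transfers it to $\mathbb P_\lambda$. With Lemma 8.3 we get $1-|\langle\varphi,v_1\rangle|^2\le\ell^Cn^{-1/15}$, except with probability $C/\ell$. The exponent $C$ is absolute, so it suffices to take $\gamma$ small.

(b) Put $\omega=|\langle v_1,u\rangle|$. The noise is invariant under rotations that fix $u$. Hence, for a suitable phase,
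$$v_1=\omega u+\sqrt{1-\omega^2}\,\xi, \tag{23}$$
where, given $(u,\omega)$, the vector $\xi$ is uniform on the unit sphere of $u^\perp$. By (F4), the empirical law of $\sqrt n|v_1(i)|$ converges in probability to a law without atoms.

It suffices to rule out a deterministic sequence of matrices along which this convergence and (F4) hold, while $\|\varphi-v_1\|\to0$.

For such a sequence, let $N$ be an optimal diagonal dual matrix. Thus $N\succeq Y$, $(N-Y)\varphi=0$ and $\operatorname{Tr}N=\langle Y,X_{\rm opt}\rangle$. Then
$$\|(N-\mu_1)\varphi\|=\|(Y-\mu_1)\varphi\|\to0.$$
The limiting law of $\sqrt n|\varphi_i|$ has no atom at zero. So $N_{ii}=\mu_1+o(1)$ for all but $o(n)$ indices. Since $N_{ii}\ge-\|Y\|$ for all $i$, we get $\langle Y,X_{\rm opt}\rangle/n\ge\mu_1-o(1)$.

The gap $\mu_1-\mu_2$ is bounded below, so this forces $\|X_{\rm opt}/n-v_1v_1^*\|_*\to0$. Comparing diagonals gives $\sum_i\big||v_1(i)|^2-1/n\big|\to0$. This contradicts the absence of atoms. ∎

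## 9 Analysis of the overlap

We choose $v_1$ as a function of $Y$, and the phase of $\varphi$ so that $\langle\varphi,v_1\rangle\ge0$. Let $e=e(Y)$ denote either $\varphi-v_1$ or, in the real case, $(\operatorname{sign}\varphi-\operatorname{sign}v_1)/\sqrt n$. For $\lambda\le1+z_0n^{-1/3}$ and every $p\ge1$,
$$\mathbb E\|e\|^p=O(n^{-c}). \tag{24}$$

For the first choice of $e$, this is Theorem 1(a). For the second, note that under $\mathbb P_0$, w.o.p., at most $2n^{0.99}$ coordinates satisfy $|v_1(i)|\le n^{-0.51}$. By Lemma 8.2, the same holds under $\mathbb P_\lambda$. The two sign vectors then differ in at most $2n^{0.99}+n^{1.02}\|\varphi-v_1\|^2$ places, and Theorem 1(a) gives (24).

In the real case, put $Q_{\rm PCA}=n^{-1}\langle\operatorname{sign}v_1,x_0\rangle$. Then $Q-Q_{\rm PCA}=\langle e,u\rangle$ for the second choice of $e$. By (23), up to a global sign, we may write
$$Q_{\rm PCA}=\frac1n\sum_i\operatorname{sign}(Z_i+\alpha),\qquad\alpha=-\bar Z+\frac{\omega}{\sqrt{1-\omega^2}}\cdot\frac{\|Z-\bar Z\mathbf 1\|}{\sqrt n}. \tag{25}$$
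Here $Z$ is a standard Gaussian vector independent of $\omega$, and $\bar Z$ is the average of its entries.

### 9.1 The critical window: proof of Theorem 2

**The PCA estimator.** The function $F_n$ of (F3) is convex, and $F_n'(z)=n^{1/3}\omega^2$. The function $F$ is also convex. In (3), the ground state is simple and the term $f(0)^2$ is infinitesimally form-bounded. So perturbation theory shows that $F$ is differentiable, with $F'(z)=\Omega_z^2$. Bounding $F_n'(z)$ between difference quotients and using (F3), we get $n^{1/6}\omega\Rightarrow\Omega_z$.

For the moments, convexity and monotonicity give
$$F_n'(z)\le F_n(z+1)-n^{2/3}(\mu_1(0)-2).$$
By Lemma 8.1 and (F2), $\mathbb P(F_n'(z)>Cy^2)\le Ce^{-cy^3}$ for $|z|+1\le y\le n^{1/3}$. Since $F_n'(z)\le n^{1/3}$ always, all moments converge.

In the real case, apply the Dvoretzky–Kiefer–Wolfowitz inequality to (25), and expand the Gaussian distribution function at zero. Since $\omega=O(n^{-1/6})$ in every $L^p$, we obtain
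$$|Q_{\rm PCA}|=\sqrt{2/\pi}\,\omega+O(n^{-1/2})\quad\text{in every }L^p.$$

**The SDP estimator.** The bound $|\langle e,u\rangle|\le\|e\|$ is too weak at scale $n^{-1/6}$. We use instead that $e$ is a function of $Y$. For an integer $p\ge1$, Cauchy–Schwarz gives
$$\mathbb E\big[|\langle e,u\rangle|^{2p}\,\big|\,Y\big]=\big\langle(ee^*)^{\otimes p},\mathbb E[(uu^*)^{\otimes p}\,|\,Y]\big\rangle\le\|e\|^{2p}\,\mathbb E\big[|\langle u,u'\rangle|^{2p}\,\big|\,Y\big]^{1/2}.$$
Take expectations, and use Cauchy–Schwarz again with (24) and Lemma 8.2(b):
$$\mathbb E|\langle e,u\rangle|^{2p}=O\big(n^{-c/2}(\log n/n)^{p/3}\big)=o(n^{-p/3}).$$
So $n^{1/6}\langle e,u\rangle\to0$ in every $L^p$. The limits for PCA therefore hold for SDP.

**The limit.** If $f_z(0)=0$, the boundary condition gives $f_z'(0)=0$, and hence $f_z\equiv0$. So $\Omega_z>0$, and the Binder cumulant converges.

Convexity of $F$ shows that $\Omega_z$ is nondecreasing. A test function with $f(0)=0$ shows that $F$ is bounded below, so $F'(z)\to0$ as $z\to-\infty$. Test functions with large $f(0)$ show that $F(z)/z\to\infty$, so $F'(z)\to\infty$ as $z\to+\infty$. ∎

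### 9.2 Below the threshold: proof of Theorem 3

The posterior of $x_0$ is proportional to $\exp(\lambda\langle x,Yx\rangle/2)$. We have $\mathbb E_0L^2\le(1-\lambda^2)^{-1/2}$. So (F5) implies that $\|\mathbb E[x_0x_0^*\,|\,Y]\|$ is tight under $\mathbb P_\lambda$. By (24) and the conditional Chebyshev inequality, $\sqrt n\,(Q-Q_{\rm PCA})=\langle e,x_0\rangle\to0$ in probability.

We next show that $\sqrt n\,\omega\Rightarrow|Z_0|/(1-\lambda)$, with $Z_0$ standard Gaussian. This is clear for $\lambda=0$. For $\lambda>0$, let $\nu_1>\dots>\nu_n$ be the eigenvalues of $W$. Let $u_a$ be the coordinates of $u$ in its eigenbasis. They form a uniform unit vector independent of $(\nu_a)$. The eigenvalue equation gives
$$\sum_a\frac{u_a^2}{\mu_1-\nu_a}=\frac1\lambda,\qquad\frac1{\omega^2}=\lambda^2\sum_a\frac{u_a^2}{(\mu_1-\nu_a)^2}.$$

By (F1), Lemma 8.3 and Chebyshev's inequality,
$$\sum_{a\ge2}\frac{u_a^2}{x-\nu_a}=1+o_P(1),\qquad\sum_{a\ge2}\frac{u_a^2}{(x-\nu_a)^2}=o_P(n)$$
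at $x=\nu_1$ and at $x=\nu_1+n^{-2/3}$. By monotonicity, these estimates hold uniformly between the two points. Hence
$$\mu_1-\nu_1=(1+o_P(1))\frac{\lambda u_1^2}{1-\lambda},\qquad\omega^2=(1+o_P(1))\frac{u_1^2}{(1-\lambda)^2}.$$

Finally, $\alpha=O_P(n^{-1/2})$ in (25). By asymptotic equicontinuity of the empirical process, up to a global sign,
$$\sqrt n\,Q_{\rm PCA}=\frac1{\sqrt n}\sum_i\Big(\operatorname{sign}Z_i-\sqrt{2/\pi}\,Z_i\Big)+\sqrt{2/\pi}\,\sqrt n\,\omega+o_P(1).$$
The first term is symmetric, independent of $\omega$, and asymptotically Gaussian with variance $1-2/\pi$. By this symmetry, giving $\omega$ an independent random sign does not change the limit law of the absolute value. The two variances then add, which proves the theorem. ∎
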